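# Optimally Competitive Active Logistic Regression in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable active logistic regression on an arbitrary pool in $\mathbb R^d$. Zhou, Price and Nguyen gave an algorithm that uses $\tilde O(d^2m^{32})$ labels whenever the best algorithm for the instance uses $m$. They left open whether the bound can be made linear in $m$ and $d$, and whether polynomial time is possible.

We give a polynomial-time algorithm that estimates every label probability with $\tilde O(dm)$ labels, where $m$ is the optimum for that task. The factor $d$ is tight: unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time algorithm achieves even $d^{1-\eta}m+\mathrm{poly}(d)$. The same two bounds hold for $\ell_2$ error when $m$ is the optimum among learners that report error bars. Against the unrestricted $\ell_2$ optimum, we achieve $\tilde O(dm)$ for all but an inverse-polynomial fraction of targets. Under the same assumption, this exception cannot be removed. Efficient learners can need $\varepsilon^{-2+\eta}$ labels, essentially the passive rate, on instances with $d,m\le\varepsilon^{-\eta}$.

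## 1 INTRODUCTION

An active learner chooses which examples to have labeled. On some pools this saves exponentially many labels, and on others it saves almost none. It is therefore natural to ask for one algorithm that comes close to the best label complexity on every pool. With unlimited computation one could search for the best strategy and run it, so the central question is how close an *efficient* algorithm can come. We answer this question for logistic regression, in the model of Zhou et al. (2025).

### 1.1 Problem Definition and Motivation

The learner knows a pool $X\subset\mathbb R^d$ of $n$ points, a distribution $\mathcal D$ on $X$, and a class $H=\{h_\theta:\theta\in\Theta\}$, where $h_\theta(x)=\sigma(\theta^\top x)$ and $\sigma(a)=1/(1+e^{-a})$. The target $h^*=h_{\theta^*}\in H$ is unknown. Each query to $x$ returns a fresh $\mathrm{Bernoulli}(h^*(x))$ label. We measure error in one of the norms
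$$\|f\|_2=\Big(\sum_x\mathcal D(x)f(x)^2\Big)^{1/2},\qquad \|f\|_\infty=\max_{x\in X}|f(x)|.$$

**Assumption 1.1 (Boundedness).** $\Theta$ is a convex body, $\|\theta\|\le R_1$ on $\Theta$, and $\|x\|\le R_2$ on $X$, where $R_1,R_2\ge1$. We write $R=R_1R_2$.

For computation, $\Theta$ is given by a separation oracle and a ball of radius $r_0$ inside it. *Polynomial time* means polynomial in the input length, $1/\varepsilon$, $\log(R/r_0)$ and $\log(1/\delta)$. Throughout, $p\in\{2,\infty\}$ and $\varepsilon,\delta\in(0,1/2]$. Neither of the following benchmarks restricts computation.

**Definition 1.2 (Optimal Label Complexity).** For $G\subseteq H$, let $m_p^*(G,\varepsilon)$ be the least $m\ge1$ for which some algorithm making at most $m$ queries outputs a function $\hat h$ with $\|\hat h-h\|_p\le\varepsilon$, with probability at least $0.99$ under every target $h\in G$.

Requiring $\hat h\in H$, as Zhou et al. do, costs at most a factor two in $\varepsilon$.

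**Definition 1.3 (Optimal Label Complexity with Error Bars).** Let $m_p^{\rm ci}(G,\varepsilon)$ be the least $m\ge 1$ for which some algorithm making at most $m$ queries outputs $\hat h$ and $e:X\to[0,\infty)$ such that $\|e\|_p\le\varepsilon$ always holds, and
$$\Pr\nolimits_h\big[\,|\hat h(x)-h(x)|\le e(x)\big]\ge0.99\quad\text{for each }h\in G\text{ and each }x\in X.$$

Coverage is required only one point at a time, and the error bars may depend on the labels. Taking $e\equiv\varepsilon$ shows that $m^{\rm ci}_\infty\le m^*_\infty$. For $p=2$, error bars can be costly, but they still allow exponential savings.

**Example 1.4.** Consider the logistic thresholds on $\{1,\dots,N\}$ studied by Zhou et al., with $\varepsilon=1/(20\sqrt N)$. The binary search in their Appendix B finds an integer $k$ and a hypothesis whose error at $i$ is at most $c(1+|i-k|)e^{-|i-k|}$, for any desired constant $c>0$. This bound is an error bar. Hence $m_2^{\rm ci}=O(\log N\log\log N)$, while passive learning needs $\Omega(N)$ labels.

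### 1.2 Our Results

1\. We give a polynomial-time algorithm whose label complexity is linear in the optimum and in the dimension, up to logarithms. It also adapts to the target. Define
$$m_p^{\rm loc}(h^*,\varepsilon)=\max_{\rho\ge\varepsilon}\ m_p^{\rm ci}\big(\{h\in H:\|h-h^*\|_p\le5\rho\},\ \rho\big)\ \le\ m_p^{\rm ci}(H,\varepsilon).$$
This is the cost of improving the accuracy by a constant factor, for a learner that is already told a neighborhood of the target.

**Theorem 1.5.** *Let $m=m_p^{\rm loc}(h^*,\varepsilon)$. Algorithm 2 runs in polynomial time and does not need to know $m$. With probability at least $1-\delta$, it returns $\hat h$ and $e$ such that $\|e\|_p\le2\varepsilon$ and $|\hat h(x)-h^*(x)|\le e(x)$ for all $x$ simultaneously, using*
$$O\Big(mJ\big(d\log(2dmR)+\log(J/\delta)\big)\Big)$$
*labels. Here $J=O(\log\frac1\varepsilon)$ for $p=2$, and $J=O(\log(2n)\log\frac1\varepsilon)$ for $p=\infty$.*

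In particular, it reaches uniform error $2\varepsilon$ with $\tilde O(d\cdot m^*_\infty(H,\varepsilon))$ labels.

2\. The factor $d$ is optimal for efficient algorithms. We say that a learner *reaches an error with $T$ labels* if, for every target, with probability at least $2/3$ it stops within $T$ queries and has at most that error. Its output need not lie in $H$.

**Theorem 1.6.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and fix $\eta\in(0,1)$ and $K\ge1$. Let $m=m^*_\infty(H,\varepsilon)$ and $L=\log(ndR/\varepsilon)$. For each of the two budgets*
$$(d^{1-\eta}m+d^K)L^K\qquad\text{and}\qquad d^{1-\eta}m^KL^K,$$
*no polynomial-time learner reaches $\ell_\infty$ error $K\varepsilon$ with that many labels on all instances. The same holds for $\ell_2$ error with $m=m_2^{\rm ci}(H,\varepsilon)$.*

3\. Against the unrestricted $\ell_2$ optimum, which is the benchmark of Zhou et al., we obtain the linear bound for almost all targets.

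**Theorem 1.7.** *Let $\theta^*$ be uniform on $\Theta$. Given $m\ge m_2^*(H,\varepsilon)$, one can find $\hat h\in H$ such that $\|\hat h-h^*\|_2\le6\varepsilon$ with probability at least $1-\delta$, using $O(md\log(2dmR)\log\frac1\delta)$ labels. The running time is polynomial, with polynomial dependence on $m$ and $1/\delta$.*

4\. No comparable guarantee holds for all targets.

**Theorem 1.8.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and fix $\eta\in(0,1)$ and $K\ge1$. No polynomial-time learner reaches $\ell_2$ error $K\varepsilon$ with $\varepsilon^{-2+\eta}$ labels on all instances in which $\mathcal D$ is uniform, $\Theta$ is a box, and*
$$d,\ R,\ m_2^*(H,\varepsilon)\le\varepsilon^{-\eta}.$$
*If, for some $\gamma>0$, SAT has no circuits of size $2^{s^\gamma}$ on inputs of length $s$, then the same holds with $d,R,m_2^*\le\mathrm{polylog}(1/\varepsilon)$.*

Passive maximum likelihood uses $\tilde O(d/\varepsilon^2)$ labels. On these instances, efficient active learning therefore gains almost nothing, even when the optimal learner gains exponentially. In particular, under the stated assumption, no polynomial-time algorithm has the guarantee proved by Zhou et al.

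## 2 RELATED WORK

The closest work falls into three groups: (i) competitive active learning, (ii) general theories of interactive estimation, and (iii) experimental design for logistic models.

Zhou et al. (2025) posed our problem and proved the first competitive bound for it, building on Price and Zhou (2023). We reuse two of their ideas. One is to query the point on which a mixture of separated hypotheses disagrees most. The other is to run the optimal learner on a reference hypothesis to show that such a point exists. For noiseless labels, Dasgupta (2004) analyzed greedy selection, and Gonen et al. (2013) made it efficient for halfspaces with a margin by estimating volumes. Golovin et al. (2010) treat noise for explicitly listed hypotheses. Tosh et al. (2022) give Bayesian guarantees in terms of a splitting index, assuming that all models have the same label entropy at each point. Definition 1.3 is in the spirit of reliable learning (Rivest and Sloan, 1988) and honest confidence sets (Li, 1989).

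The decision-estimation coefficient characterizes interactive sample complexity up to a log-cardinality factor (Foster et al., 2023; Chen et al., 2024). A bound of the form $\tilde O(dm)$ is thus to be expected when computation is free, and our Lemma 3.1 is a Hellinger change of measure of the kind used there. Our contribution is the polynomial running time and the matching hardness.

Efficient methods based on Fisher information (Chaudhuri et al., 2015; Jun et al., 2021; Zhao and Jun, 2026) need an initial stage to locate the target. Their bounds for this stage can be exponential in the largest logit, whereas our overhead is logarithmic in $R$. Our elimination test is a likelihood-ratio confidence sequence, as in Emmenegger et al. (2023) and Lee et al. (2024). To our knowledge, no earlier polynomial-time algorithm for logistic regression is competitive on every pool.

## 3 ALGORITHM: FIRST ATTEMPT

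Proofs omitted from the main text appear in Appendices A and B. For $a,b\in[0,1]$, let
$$\mathrm{hel}(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}.$$
For a distribution $\nu$ on $H$, we define the informativeness of $x$ by
$$r_\nu(x)=\mathbb E_{h,h'\sim\nu}\,\mathrm{hel}(h(x),h'(x)),\qquad r_\nu^*=\max_{x\in X}r_\nu(x),$$
where $h,h'$ are independent. With $\psi(a)=(\sqrt a,\sqrt{1-a})$, we have $\mathrm{hel}(a,b)=\frac12\|\psi(a)-\psi(b)\|^2$. So $r_\nu(x)$ is the total variance of $\psi(h(x))$, and
$$\mathbb E_{h\sim\nu}\,\mathrm{hel}(h(x),b)\ge r_\nu(x)/2\quad\text{for every }b\in[0,1].\tag{1}$$

If no point is informative, then every algorithm behaves on a typical $h\sim\nu$ much as it does on one fixed reference.

**Lemma 3.1 (Reference Hypothesis).** *For every $\nu$ there is a function $g:X\to(0,1)$ with the following property. For every algorithm making at most $m$ queries, there is $\kappa:H\to[0,\infty)$ with $\mathbb E_\nu\kappa\le mr^*_\nu$ such that*
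$$\Pr\nolimits_g[E]\le4\Pr\nolimits_h[E]+16\kappa(h)$$
*for every $h\in H$ and every event $E$ determined by the run.*

Given data $(x_j,y_j)_{j\le t}$, let $\ell_t(\theta)=-\frac12\sum_{j\le t}\log\Pr_\theta[y_j\mid x_j]$ be *half* the cross-entropy loss. Put $U_t=2+d\log((t+1)R)$. The next lemma is the contraction argument of Blum and Kalai (1999).

**Lemma 3.2.** *For every convex body $S\subseteq\Theta$, every $\theta'\in S$ and every $c\in\{1,2\}$,*
$$\mathbb E_{\theta\sim{\rm Unif}(S)}\,e^{-c\ell_t(\theta)}\ge e^{-c\ell_t(\theta')-U_t}.$$

These two lemmas suggest a greedy rule.

> **Algorithm 1: Greedy$(\mu,T)$.**
> 1. Let $\mu_t\propto e^{-2\ell_t}\mu$ denote the Bayes posterior after $t$ labels.
> 2. For $t=1,\dots,T$, query a point $x_t$ that approximately maximizes $r_{\mu_{t-1}}$, as estimated from samples.
> 3. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and return a sample from $\mu_\tau$.

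### 3.1 Analysis Attempt

**Lemma 3.3.** *Let $\mu$ be any prior on $\Theta$, let $\theta^*\sim\mu$, and let $m\ge m_2^*(H,\varepsilon)$. For a suitable $T=O(md\log(2dmR))$, Algorithm 1 has $\ell_2$ error at most $2\varepsilon$ with probability at least $0.9$. It needs only $\mathrm{poly}(n,T)$ posterior samples, each accurate to $1/\mathrm{poly}(m)$ in total variation.*

Boosting this lemma over targets proves Theorem 1.7. Three obstacles stand in the way of a guarantee for every target.

1. The posterior can concentrate far from the target, so the algorithm must examine regions of tiny posterior mass.
2. The hypotheses far from a given one form a nonconvex set, and rejection sampling from it can take exponential time.
3. For a fixed target, Bayesian progress depends only on the posterior *mean* at the query. It can vanish even when the query is informative. Zhou et al. handle this by querying twice, at a polynomial loss.

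## 4 ALGORITHM: REFINEMENT

### 4.1 Convex Caps

We maintain a *band* of intervals $[a_x,b_x]$, with widths $\Delta(x)=b_x-a_x$, and call it *valid* if it contains $h^*$. We shrink the band by refuting the ends of its intervals. Let
$$\Theta^+=\Big\{\theta\in\Theta:\ a_z-\tfrac{\Delta(z)}{16}\le h_\theta(z)\le b_z+\tfrac{\Delta(z)}{16}\ \text{ for all }z\in X\Big\}.$$
Each point has two *caps*:
$$S_{x,-}=\Big\{\theta\in\Theta^+:h_\theta(x)\le a_x+\tfrac{\Delta(x)}8\Big\},\qquad S_{x,+}=\Big\{\theta\in\Theta^+:h_\theta(x)\ge b_x-\tfrac{\Delta(x)}8\Big\}.$$
The *core* of a cap is the subset obtained by using the band itself in place of the enlarged band, and $\Delta(x)/16$ in place of $\Delta(x)/8$.

All these constraints are linear in $\theta$. We can therefore sample inside a cap however little posterior mass it has, which removes the first two obstacles.

### 4.2 Square-Root Likelihood

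On each cap $S$ we use the log-concave distribution $\lambda_{S,t}\propto e^{-\ell_t}\mathbf 1_S$. Its weights are square roots of likelihoods, a device from the theory of posterior convergence (Walker and Hjort, 2001; Zhang, 2006). Relative to the target, the expected weight of *each* hypothesis decays according to its own Hellinger distance from the target. Errors of opposite signs cannot cancel, which removes the third obstacle.

### 4.3 Sharing Queries

Refuting the caps one at a time could cost a factor $n$. We instead choose queries for a mixture of caps. For $p=2$, let $w(x)=\mathcal D(x)\Delta(x)^2/\|\Delta\|_2^2$. For $p=\infty$, let $w$ be uniform on the points of largest width. In both cases $w$ is a probability distribution, and
$$\sum_xw(x)\frac{e(x)^2}{\Delta(x)^2}\le\frac{\|e\|_p^2}{\|\Delta\|_p^2}\quad\text{for every }e.\tag{2}$$

Set $J=\lceil200\log\frac1\varepsilon\rceil$ for $p=2$, and $J=\lceil9\log(2n)\rceil\lceil16\log\frac1\varepsilon\rceil$ for $p=\infty$. Also set
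$$\delta'=\frac{\delta}{3J},\qquad\beta_t=U_t+\log\frac1{\delta'},\qquad\bar m=n\lceil3/\varepsilon^2\rceil.$$
Querying every point equally often and applying Hoeffding's inequality gives $m_p^{\rm ci}(H,\varepsilon)\le\bar m$.

> **Algorithm 2: Cap Elimination.**
> Start with $[a_x,b_x]=[0,1]$ for all $x$. While $\|\Delta\|_p>4\varepsilon$, run the following *phase* with fresh data.
> 1. Form $w$ and the caps. For each cap, either find a ball inside it, or certify that its core is empty and *kill* it (see Section 7). A point is *live* while neither of its caps has been killed.
> 2. For $t=1,2,\dots$, as long as the set $A_t$ of live points has $w(A_t)\ge8/9$:
>    - Let $\displaystyle\nu_t=\sum_{x\in A_t}\frac{w(x)}{2w(A_t)}\big(\lambda_{S_{x,-},t-1}+\lambda_{S_{x,+},t-1}\big)$.
>    - Query a point $x_t$ with $r_{\nu_t}(x_t)\ge r^*_{\nu_t}-1/(160\bar m)$.
>    - For each remaining cap $S$, compute $\min_S\ell_t-\min_\Theta\ell_t$ to within $1$. Kill $S$ if the result exceeds $\beta_t+1$.
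> 3. For each point $x$ that is not live, remove a piece of length $\Delta(x)/16$ from one end of its interval whose cap was killed.
>
> Return $\hat h(x)=(a_x+b_x)/2$ and $e(x)=\Delta(x)/2$.

## 5 ANALYSIS OF ALGORITHM 2

Fix a phase, condition on the history before it, and suppose that its band is valid. Let $m=m_p^{\rm loc}(h^*,\varepsilon)$. The first lemma says that elimination is safe.

**Lemma 5.1 (Validity).** *With probability at least $1-\delta'$, no cap whose core contains $\theta^*$ is killed. In that case the next band is valid.*

The optimal learner has short error bars, so on many live points it must exclude one of the two caps. By Lemma 3.1, it can do so only if some query is informative.

**Lemma 5.2 (An Informative Query Exists).** *At every step of the phase, $r^*_{\nu_t}\ge1/(80m)$.*

On the other hand, a cap can absorb only about $\beta_t$ units of information before it is killed.

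**Lemma 5.3 (Information Budget).** *With probability at least $1-\delta'$, for every $T$ not exceeding the length of the phase,*
$$\sum_{t\le T}r_{\nu_t}(x_t)\le10\beta_T.$$

## 6 FINAL LABEL COMPLEXITY BOUND

**Proof of Theorem 1.5.** Section 7 proves the running time. It also shows that all query selections in a phase succeed with probability at least $1-\delta'$.

Each phase multiplies the width by $15/16$ on a set of $w$-mass at least $1/9$. For $p=2$, this multiplies $\|\Delta\|_2^2$ by at most $1-\frac19\cdot\frac{31}{256}<0.99$. For $p=\infty$, all widths are powers of $15/16$, and the largest width drops after at most $\lceil9\log(2n)\rceil$ phases. In both cases there are at most $J$ phases.

By induction over phases and a union bound, with probability at least $1-3J\delta'=1-\delta$, all selections succeed and the conclusions of Lemmas 5.1 and 5.3 hold in every phase. The final band is then valid, and the stopping rule gives $\|e\|_p\le2\varepsilon$.

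Since $m\le\bar m$, Lemma 5.2 gives $r_{\nu_t}(x_t)\ge1/(160m)$. A phase that reaches step $T$ therefore satisfies $T\le1600m\beta_T$. Applying $a\log y\le y/2+a\log(2a)$ with $a=1600md$ and $y=T+1$ gives
$$T=O\big(md\log(2dmR)+m\log(1/\delta')\big).$$
Multiplying by $J$ completes the proof. ∎

### 6.1 Discussion

**Proper Output.** Applying step 1 to the final band finds a parameter in the enlarged band. Its hypothesis lies in $H$ and has error at most $5\varepsilon$.

**The Role of Error Bars.** A statement about one label probability fails on a union of two convex sets. A statement about $\ell_2$ error fails when many small deviations occur *together*, and deciding whether they can do so is NP-hard. This difference separates Theorem 1.5 from Theorem 1.8.

## 7 RUNNING TIME

We use two standard results. Let $S$ be a convex body given by a separation oracle, with known inner and outer balls of radii $r$ and $R_1$. Let $f$ be convex and $G$-Lipschitz, with $G\ge1$.

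- One can minimize $f$ over $S$ to additive error $\zeta$ in time $\mathrm{poly}(d,\log(GR_1/(r\zeta)))$ (Grötschel et al., 1988).
- One can sample from the density proportional to $e^{-f}\mathbf 1_S$, to total variation error $\zeta$, in time $\mathrm{poly}(d,\log(GR_1/r),1/\zeta)$ (Lovász and Vempala, 2006).

For step 1, let $\zeta=\min_x\Delta(x)/16$, which is at least $(15/16)^J/16$. Write the constraints of a core as bounds on logits $\theta^\top z$, omitting vacuous ones. Let $f(\theta)$ be their largest violation, and find $\tilde\theta\in\Theta$ minimizing $f$ to within $\zeta$. If $f(\tilde\theta)>\zeta$, the core is empty. Otherwise, every point of
$$\tilde\theta+\tfrac{\zeta}{2R}(\Theta-\tilde\theta)$$
has violation at most $2\zeta$. As $\sigma$ is $\frac14$-Lipschitz, this set lies in the cap. It contains a known ball of radius $\zeta r_0/(2R)$.

In step 2, $\ell_t$ is convex and $tR_2$-Lipschitz, so the minimizations and the sampling from $\nu_t$ take polynomial time. Since $\mathrm{hel}\in[0,1]$, polynomially many samples estimate all values $r_{\nu_t}(x)$ to within $1/(320\bar m)$, with failure probability at most $\delta'/(2t^2)$. The empirical maximizer is then an admissible query.

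Finally, we abort any phase that reaches a step $T>1600\bar m\beta_T$. This never happens on the success event of Section 6.

## 8 COMPUTATIONAL LOWER BOUNDS

Both lower bounds hide one useful block of the pool among $B-1$ decoys. The optimal learner knows which block is useful, while an efficient learner must try a constant fraction of the blocks.

For every constant $Q$, it is NP-hard to distinguish decoys from marked instances in each of the following problems, where an integer $k\ge1$ is part of the input.

- **Independent set** (Arora and Safra, 1998). A graph on $s$ vertices is a *decoy* if its independence number is at most $k$. It is *marked* if that number is at least $Qk$.
- **Hitting set**, the dual of set cover (Bellare et al., 1993). A list of $s$ nonempty subsets of $[s]$ is a *decoy* if it has a hitting set of size at most $k$. We fix one such set as its *witness*. The list is *marked* if every hitting set has more than $Qk$ elements.

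Since we build circuits, we may treat each pair $(s,k)$ separately. The next lemma is a randomized form of the argument that selective sets have small circuits (Ko, 1983), with witnesses used as advice as in Krajíček et al. (1991).

**Lemma 8.1 (Selection).** *Let $\mathsf T_1,\dots,\mathsf T_B$ be randomized circuits of size $Z$. Each takes $B$ instances, and $\mathsf T_i$ also takes the witnesses, if any, of all but the $i$th. Suppose that:*

*(a) if all instances are decoys, then $\frac1B\sum_i\Pr[\mathsf T_i\text{ accepts}]\le0.15$;*

*(b) if instance $i$ is marked and the rest are decoys, then $\Pr[\mathsf T_i\text{ accepts}]\ge0.25$.*

*Then a circuit of size $Z\cdot\mathrm{poly}(s)$ separates decoys from marked instances.*

For Theorem 1.8, the points with non-negligible label probability always form an independent set in one of $B$ graphs. Only the marked graph can contribute enough $\ell_2$ error to matter.

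For Theorem 1.6, we use the exponential tail of the sigmoid. Every block holds additive shares of a secret vector, and the target can make a share expensive to read by lowering its logit. The total amount of lowering is limited. It suffices to conceal the secret in a decoy block, but not in the marked block. The dimension is about $B$, and so is the loss of an efficient learner.

## 9 EXTENSIONS

Theorems 1.5 and 1.7 hold for any efficiently computable increasing link $f$ such that $-\log f$ and $-\log(1-f)$ are convex and $G$-Lipschitz on $[-R,R]$, with $G\ge1$. One replaces $R$ by $GR$ in $U_t$ and divides the tolerance $\zeta$ of Section 7 by $2G$. This covers probit regression, where $G=O(R)$. Bradley–Terry preference learning with linear rewards is covered directly, by taking the pool to consist of feature differences.

## 10 CONCLUSION

Assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, the best competitive ratio of polynomial-time active logistic regression has exponent exactly one in $d$. This holds for uniform error, and for $\ell_2$ error with error bars. For $\ell_2$ error without error bars, the same upper bound holds for almost all targets, while the worst case is essentially as costly as passive learning. We have not optimized the polynomial running time or tested the algorithm in practice.

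## References

- S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *JACM*, 1998.
- M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- K. Chaudhuri, S. Kakade, P. Netrapalli, and S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. *NeurIPS*, 2015.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
- S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.
- N. Emmenegger, M. Mutný, and A. Krause. Likelihood ratio confidence sets for sequential decision making. arXiv:2311.04402, 2023.
- D. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
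- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.
- A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. *JMLR*, 2013.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.
- K.-I Ko. On self-reducibility and weak P-selectivity. *JCSS*, 1983.
- J. Krajíček, P. Pudlák, and G. Takeuti. Bounded arithmetic and the polynomial hierarchy. *Annals of Pure and Applied Logic*, 1991.
- J. Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. arXiv:2407.13977, 2024.
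- K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 1989.
- L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.
- E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.
- R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- C. Tosh, M. Tec, and W. Tansey. Targeted active learning for probabilistic models. arXiv:2210.12122, 2022.
- S. Walker and N. L. Hjort. On Bayesian consistency. *JRSS B*, 2001.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
- Y. Zhao and K.-S. Jun. Towards optimality in active preference learning. arXiv:2602.01581, 2026.
- Y. Zhou, E. Price, and T. Nguyen. Near-polynomially competitive active logistic regression. *AISTATS*, 2025. arXiv:2503.05981.

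## A PROOFS FOR THE ALGORITHM ANALYSIS

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$.

### A.1 Proof of Lemma 3.1

By averaging, for each $x$ there is $g(x)\in(0,1)$ with $\mathbb E_{h\sim\nu}\mathrm{hel}(g(x),h(x))\le r_\nu(x)$. Pad the algorithm to exactly $m$ queries, and let
$$\kappa(h)=\mathbb E_g\sum_{t\le m}\mathrm{hel}(g(x_t),h(x_t)).$$
The run under $g$ does not depend on $h$, so $\mathbb E_\nu\kappa\le mr^*_\nu$.

Fix $h$. Let $M_t$ be the square root of the likelihood ratio of $h$ to $g$ after $t$ labels. Let $\tau$ be the first time that $M_t>2$, or $m$ if there is no such time. Under $g$, the conditional mean of $M_t-M_{t-1}$ is $-M_{t-1}\mathrm{hel}(g(x_t),h(x_t))$, and $M_{t-1}\le2$ for $t\le\tau$. Hence $\mathbb E_gM_\tau\ge1-2\kappa(h)$. Since $\mathbb E_gM_\tau^2=1$,
$$\mathbb E_g(M_\tau-1)^2\le4\kappa(h).$$
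So $|M_\tau-1|\le1/2$ except with probability $16\kappa(h)$. On that event $\tau=m$ and $M_m^2\ge1/4$. Therefore
$$\Pr\nolimits_h[E]=\mathbb E_g[M_m^2\mathbf 1_E]\ge\tfrac14\big(\Pr\nolimits_g[E]-16\kappa(h)\big).\qquad∎$$

### A.2 Proof of Lemma 3.2

Let $\gamma=1/((t+1)R)$. The set $\theta'+\gamma(S-\theta')$ lies in $S$ and has a $\gamma^d$ fraction of its volume. The function $c\ell_t$ is $tR_2$-Lipschitz, so on this set it exceeds $c\ell_t(\theta')$ by at most $2tR\gamma\le2$. ∎

### A.3 Proof of Lemma 3.3

Let $P_\theta=e^{-2\ell_T(\theta)}$ be the likelihood. Let $P_\mu$ and $P_{\rm unif}$ be its averages under $\mu$ and ${\rm Unif}(\Theta)$, and let $\bar h_t$ be the mean of $\mu_t$. The chain rule, the nonnegativity of KL divergence, and Lemma 3.2 give
$$\sum_{t\le T}\mathbb E\,\mathrm{KL}\big(h^*(x_t)\,\|\,\bar h_{t-1}(x_t)\big)=\mathbb E\log\frac{P_{\theta^*}}{P_\mu}\le\mathbb E\log\frac{P_{\theta^*}}{P_{\rm unif}}\le U_T.$$
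Given the past and $x_t$, the target has law $\mu_{t-1}$. Since $\mathrm{KL}\ge2\,\mathrm{hel}$, inequality (1) yields $\sum_t\mathbb E\,r_{\mu_{t-1}}(x_t)\le U_T$.

Take $T\ge3200mU_T$. Use enough samples that each query falls short of the maximum by at most $1/(6400m)$ in expectation. Then $32m\,\mathbb E\,r^*_{\mu_\tau}\le0.015$.

Now apply Lemma 3.1 to $\mu_\tau$ and the optimal learner. The output of that learner under $g$ is more than $\varepsilon$ from an independent $h\sim\mu_\tau$ with probability at most $0.04+16mr^*_{\mu_\tau}$. By the triangle inequality, two independent draws from $\mu_\tau$ are more than $2\varepsilon$ apart with probability at most $0.08+32mr^*_{\mu_\tau}$.

Given the first $\tau$ steps, the target and our output are two such draws. Allowing error $0.005$ in the final sample, the failure probability is at most $0.1$. ∎

### A.4 Proof of Theorem 1.7

We boost over targets, in the manner of Freund and Schapire (1997). Suppose that the first $k$ rounds returned $g_1,\dots,g_k$. Let $\pi$ be the Bayes posterior given all labels so far, and set
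$$f_k(\theta)=3^{\#\{i\le k\,:\,\|g_i-h_\theta\|_2>2\varepsilon\}}.$$
Round $k+1$ runs Algorithm 1 with the prior $\mu\propto f_k\pi$. By Lemma 3.3,
$$\mathbb E[f_{k+1}(\theta^*)\mid\text{past}]=(\mathbb E_\pi f_k)\big(1+2\Pr\nolimits_{\theta\sim\mu}[\text{the round fails on }\theta]\big)\le1.2\,\mathbb E_\pi f_k.$$
After $k=\lceil3\log\frac1\delta\rceil$ rounds, Markov's inequality shows that at least half of the rounds fail with probability at most $(1.2/\sqrt3)^k\le\delta$.

Return a $g_i$ that is within $4\varepsilon$ of more than half of the list. If more than half of the rounds succeed, such a $g_i$ exists, and every such $g_i$ has error at most $6\varepsilon$.

Each distribution that we sample is a log-concave posterior reweighted by a computable function with values in $[1,3^k]$. Rejection sampling therefore costs only a factor $\mathrm{poly}(1/\delta)$. ∎

### A.5 Proof of Lemma 5.1

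For a convex body $S\subseteq\Theta$, define
$$Z_t(S)=\mathbb E_{\theta\sim{\rm Unif}(S)}\,e^{\ell_t(\theta^*)-\ell_t(\theta)},\qquad\kappa_t(S)=\mathbb E_{h\sim\lambda_{S,t-1}}\mathrm{hel}(h(x_t),h^*(x_t)).$$
Averaging over the label $y_t$ gives
$$\mathbb E[Z_t(S)\mid\text{past},x_t]=Z_{t-1}(S)\,(1-\kappa_t(S)).\tag{3}$$
By Ville's inequality, with probability at least $1-\delta'$ we have $Z_t(\Theta)\le1/\delta'$ for all $t$. Lemma 3.2 then gives $\ell_t(\theta^*)-\min_\Theta\ell_t\le\beta_t$. So step 2 kills no cap containing $\theta^*$, and step 1 kills only caps with empty cores.

Since the old band is valid, $h^*(x)$ can lie in a removed piece only if $\theta^*$ lies in the corresponding core. Hence the new band is valid. ∎

### A.6 Proof of Lemma 5.2

Let $\rho=\|\Delta\|_p/4$, which exceeds $\varepsilon$. Every $\theta\in\Theta^+$ satisfies $|h_\theta-h^*|\le\frac{17}{16}\Delta$ pointwise, and so $\|h_\theta-h^*\|_p\le5\rho$. By the definition of $m$, some $m$-query algorithm always outputs $\|e\|_p\le\rho$ and has pointwise coverage $0.99$ for every hypothesis in every cap. Run it under the reference $g$ that Lemma 3.1 provides for $\nu_t$.

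Independently of this run, draw $x$ from $w$ conditioned on $A_t$, and draw $h_\pm\sim\lambda_{S_{x,\pm},t-1}$. The interval $\hat h(x)\pm e(x)$ can contain both $h_-(x)$ and $h_+(x)$ only if $e(x)\ge\frac38\Delta(x)$. By (2), the points with this property have $w$-mass at most $\frac1{16}\cdot\frac{64}9=\frac49$. Since $w(A_t)\ge\frac89$, the interval misses at least one of the two values with probability at least $1/2$.

Let $h$ be a uniformly chosen one of $h_-$ and $h_+$. Then $h\sim\nu_t$, and the interval misses $h(x)$ with probability at least $1/4$. For each fixed pair $(x,h)$, this event has probability at most $0.01$ under $h$. Averaging Lemma 3.1 over $(x,h)$ gives
$$\tfrac14\le0.04+16mr^*_{\nu_t},$$
so $r^*_{\nu_t}\ge1/(80m)$. ∎

### A.7 Proof of Lemma 5.3

By (3), the process $Z_t(S)\exp\big(\sum_{j\le t}\kappa_j(S)\big)$ is a nonnegative supermartingale started at $1$. Let $M(S)$ be its supremum over the phase, and set $M(S)=1$ for caps killed in step 1. Ville's inequality gives
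$$\mathbb E\sqrt{M(S)}\le1+\int_1^\infty u^{-2}\,du=2.$$
Give each cap of $x$ the weight $\omega_S=w(x)/2$. These weights sum to one. By the inequalities of Jensen and Markov, with probability at least $1-\delta'$,
$$\sum_S\omega_S\log M(S)\le2\log\sum_S\omega_S\sqrt{M(S)}\le2\log(2/\delta').\tag{4}$$

Fix $T$ and a cap $S$ of a point $x$. Let $\tau$ be the last step $t\le T$ with $x\in A_t$, if there is one. The cap had not been killed after $\tau-1$ labels, so
$$\min\nolimits_S\ell_{\tau-1}\le\ell_{\tau-1}(\theta^*)+\beta_T+2.$$
Lemma 3.2 gives $\log Z_{\tau-1}(S)\ge-U_T-\beta_T-2$. Since $\kappa_\tau(S)\le1$,
$$\sum_{t\le T:\,x\in A_t}\kappa_t(S)\le\log M(S)+U_T+\beta_T+3.$$
This also holds if $x$ is never live.

Average this inequality with the weights $\omega_S$. By (4) and $U_T\ge2$, the right side becomes at most $4.2\beta_T$. By (1), the left side becomes
$$\sum_{t\le T}w(A_t)\,\mathbb E_{h\sim\nu_t}\mathrm{hel}(h(x_t),h^*(x_t))\ge\frac49\sum_{t\le T}r_{\nu_t}(x_t).$$
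The claim follows. ∎

## B PROOFS OF THE LOWER BOUNDS

We couple different runs of a learner by giving them the same internal coins and generating their $t$th labels from the same uniform variable. Two runs on the same input then diverge with probability at most the expected sum, along either run, of the differences between their label probabilities. Rounding simulated probabilities to polynomially many bits has a negligible effect.

### B.1 Proof of Lemma 8.1

Take any distribution on pairs $(a,b)$, where $a$ is a decoy and $b$ is marked. Choose $i$ uniformly. Fill the other positions with independent copies of $a$ and their witnesses, and choose the coins of $\mathsf T_i$. This defines a random deterministic circuit $C$, whose input is the instance in position $i$.

Conditions (a) and (b) give $\mathbb E[C(b)-C(a)]\ge0.1$, so some fixed $C$ achieves this advantage. By the minimax theorem, a single distribution over such circuits satisfies $\mathbb EC(b)-\mathbb EC(a)\ge0.1$ for every pair.

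There are at most $2^{s^2}$ inputs. By Hoeffding's inequality, some average of $O(s^2)$ of these circuits approximates $\mathbb EC$ to within $0.04$ on all of them. Thresholding this average separates the two classes. ∎

### B.2 Proof of Theorem 1.6

Suppose such a learner exists. Let $Q=4K/\eta$ and $\varepsilon_0=1/(3K)$, where we may assume that $K$ is an integer. Take $B$ hitting set instances and an integer $N\ge K$. We choose $B$ and $N$ at the end. Let $q$ be even with $1000NB\le2^q\le4000NB$, and put
$$\Lambda_1=\lceil\log(300N)\rceil,\quad\Lambda_2=\lceil\log B\rceil,\quad\Lambda=\Lambda_1+\Lambda_2,\quad\zeta=\frac{\varepsilon_0}{C\Lambda qs},$$
where $C$ is a large absolute constant.

**Construction.** The polytope $\Theta$ has the following coordinates and constraints:

- a bias $\theta_0\in[1,1+\zeta]$ and a secret $v\in[-1,1]^q$;
- for each block $i\in[B]$, levels $\xi_{i,a}\in[0,1]$ for $a\in[s]$, with $\sum_a\xi_{i,a}\le k$;
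- for each set $E$ of instance $i$ and each $j\in[q]$, shares $u_{i,E,j,a}\in[-1,1]$ for $a\in E$, with $\big|\sum_{a\in E}u_{i,E,j,a}-v_j\big|\le\zeta$.

It contains an explicit ball of radius $\zeta/(4s)$, and its dimension satisfies $d\le B\cdot\mathrm{poly}(s,q)$.

We specify pool points by their logits, which are linear forms in $\theta$. Block $i$ has one *reference point* for each $a$ and one *share point* for each share. Their logits are, respectively,
$$-\Lambda_1\theta_0-\Lambda_2\xi_{i,a}\qquad\text{and}\qquad-\Lambda_1\theta_0-\Lambda_2\xi_{i,a}+u_{i,E,j,a}.$$
Their label probabilities are always at most $1/(100N)$. When $\xi_{i,a}=1$, they are at most $1/(100NB)$.

For each $z\in\{\pm1\}^q$ there is also a *test point*, with logit
$$\Lambda\big(2\langle z,v\rangle-(2q-1)\theta_0\big).$$
This logit is at most $-\Lambda$ unless $z_jv_j>0$ for all $j$. It equals $\Lambda$ when $v=z$ and $\theta_0=1$.

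For $\ell_\infty$ error, take $\varepsilon=\varepsilon_0$. For $\ell_2$ error, take $\mathcal D$ uniform on the test points and $\varepsilon=\varepsilon_02^{-q/2}$. In both cases, error $K\varepsilon$ implies error at most $1/3$ at every test point.

**The optimum is small.** Suppose that instance $i$ is marked. For any target, at most $Qk$ elements have $\xi_{i,a}>1/Q$, so some set $E$ contains none of them. All reference and share points of $E$ then have probability at least
$$p_0=\sigma(-\Lambda_1-\Lambda_2/Q-2)=\Omega\big(1/(NB^{1/Q})\big).$$
Query each point of block $i$ a total of $O(\log(sq)/(p_0\zeta^2))$ times. By Chernoff bounds, with probability $0.99$ every probability of at least $p_0/4$ is estimated to relative error $\zeta$, and every smaller one has an estimate below $p_0/2$.

Choose a set all of whose points have estimates at least $p_0/2$. Subtracting its estimated reference logits from its share logits and summing recovers each $v_j$ to within $O(s\zeta)$. Clip these estimates to $[-1,1]$, and use them with $\theta_0=1$ to define $\hat h$ on the test points. If no set qualifies, use the estimate $v=0$.

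On the success event, every test logit is accurate to $O(\Lambda qs\zeta)\le\varepsilon_0/4$. Since $\log\sigma$ is $1$-Lipschitz, the error at $z$ is at most $e(z):=\varepsilon_0\hat h(z)/2$. On the blocks, predict $0$ with error bar $\varepsilon_0$. This gives uniform error at most $\varepsilon_0$. Moreover, we always have
$$\sum_z\hat h(z)^2\le1+2^qe^{-2\Lambda}\le2,$$
so $\|e\|_2\le\varepsilon_02^{-q/2}$. Both benchmarks therefore satisfy
$$m\le NB^{1/Q}\,\mathrm{poly}(s,q).$$

**Choice of parameters.** Let $B=s^c$. Take $N=B^{2K}$ for the first budget in the theorem, and $N=K$ for the second. Then $q,L=O(\log s)$, and the instance has size $\mathrm{poly}(s)$. When some instance is marked, either budget is at most
$$NB^{1-3\eta/4}\,\mathrm{poly}(s,q),$$
where the degree of the polynomial depends only on $K$. For a large constant $c$ and all large $s$, this is at most $T:=NB/10$.

**The tests.** Let $\theta^0$ have $\theta_0=1$, $v=0$ and $u=0$. In each decoy block, let $\xi$ be the indicator of the witness. In a marked block, let $\xi=0$.

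The test $\mathsf T_i$ runs the learner for at most $T$ queries. It answers $0$ inside block $i$ and answers according to $\theta^0$ elsewhere. It accepts as soon as the learner asks an $(N+1)$st query in block $i$. This requires no witness for instance $i$.

*Condition (a).* In the true run under $\theta^0$, at most $T/N=B/10$ blocks receive more than $N$ of the first $T$ queries. Each test diverges from that run with probability at most $N/(100N)$. The average acceptance probability is thus at most $0.11$.

*Condition (b).* Choose a test point $z$ that $\mathsf T_i$ queries with probability at most $T2^{-q}\le10^{-4}$. Obtain $\theta^1\in\Theta$ from $\theta^0$ by setting $v=z$ and, in every set $E$, placing all of $v_j$ on the share of one element. In decoy blocks, choose that element from the witness, which meets $E$.

Outside block $i$ and the point $z$, the label probabilities under $\theta^0$ and $\theta^1$ differ by at most $1/(100NB)$. So, until the test stops, it agrees with both true runs except with probability
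$$0.01+(0.01+0.001+10^{-4})<0.03.$$
Both true runs succeed with probability at least $1/3$. In that case their outputs differ, because $h_{\theta^1}(z)-h_{\theta^0}(z)>2/3$. If they also agree with the test until it stops, the test must have stopped by accepting. It therefore accepts with probability at least $0.3$.

Lemma 8.1 now gives polynomial-size circuits for an NP-hard problem, a contradiction. ∎

### B.3 Proof of Theorem 1.8

**Construction.** Suppose such a learner exists, and let $Q=200K^2$. Take $B=2^q$ graphs $G_i$ on $[s]$, indexed by $i\in\{\pm1\}^q$. The box $\Theta$ has coordinates $\theta_0\in[1,2]$, $v\in[-1,1]^q$, and $\xi_{ab}\in[-1,1]$ for $a\le b$. For $a<b$, write $\xi_{ba}=-\xi_{ab}$.

For each graph $i$ and vertex $a$, consider the set of linear forms
$$F_{i,a}=\{i_jv_j:j\in[q]\}\cup\{\xi_{ab}:b=a\text{ or }ab\in G_i\}.$$
The pool has $n=Bs$ points, and $\mathcal D$ is uniform. With $\Lambda=\lceil\log(1000n)\rceil$, the logit of point $(i,a)$ is
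$$\Lambda\Big(2\sum_{f\in F_{i,a}}f-(2|F_{i,a}|-1)\theta_0\Big).$$
Call the point *on* if all its forms are positive. Otherwise its logit is at most $-\Lambda$, and its probability is at most $1/(1000n)$. The points that are on all belong to one graph and form an independent set in it. Choose a rational $\varepsilon\in[4\sqrt{k/n},5\sqrt{k/n}]$.

**The optimum is small.** Suppose that $G_i$ is marked and the other graphs are decoys. Estimate each point of $G_i$ to within $1/\sqrt s$, using $O(s^2\log s)$ labels in total, and predict $0$ elsewhere. At most $k$ points outside $G_i$ are on. The squared error is therefore at most $(k+2)/n<\varepsilon^2/4$. Hence $m_2^*=O(s^2\log s)$, even if the output must lie in $H$. Also $d,R\le\mathrm{poly}(s,q)$.

**Choice of parameters.** Since $1\le k\le s$, we have $B/25\le\varepsilon^{-2}\le Bs$. Take $q=\lceil c\log s\rceil$ for a large constant $c$. For large $s$, this gives $d,R,m_2^*\le\varepsilon^{-\eta}$ and $\varepsilon^{-2+\eta}\le T:=B/10$.

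**The tests.** The test $\mathsf T_i$ runs the learner for at most $T$ queries and answers $0$ to each. It accepts as soon as a point of $G_i$ is queried. All tests follow the same run, so condition (a) holds with the bound $T/B=0.1$.

For condition (b), let $W$ be an independent set of $G_i$ with $|W|\ge Qk$. Let $\theta^0$ have $\theta_0=1$ and all other coordinates zero. Obtain $\theta^1$ from it by setting $v=i$, and setting $\xi_{aa}=\xi_{ab}=1$ for all $a\in W$ and $b\notin W$. The points of $W$ then have logit $\Lambda$, so
$$\|h_{\theta^1}-h_{\theta^0}\|_2\ge0.9\sqrt{Qk/n}>2K\varepsilon.$$
No point outside $G_i$ is on under either target. Until it stops, the test therefore agrees with both true runs except with probability $2T/(1000n)<0.01$. Both runs succeed with probability at least $1/3$, and then their outputs differ. As in Section B.2, the test accepts with probability at least $0.3$. Lemma 8.1 gives $\mathsf{NP}\subseteq\mathsf{P/poly}$, which proves the first claim.

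For the second claim, take $q=\lceil s^{\gamma'}\rceil$ for a small constant $\gamma'>0$. Then $d,R,m_2^*\le\mathrm{polylog}(1/\varepsilon)$, and Lemma 8.1 gives circuits of size $2^{O(s^{\gamma'})}$. The reduction from SAT increases the input length only polynomially, so a sufficiently small $\gamma'$ contradicts the assumption. ∎
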